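# Linear and Quadratic Convergence of Multiplier Methods for Regular Optimal Control Problems with an Arbitrary Penalty Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the differential equation of an optimal control problem is treated by the multiplier method, the penalty constant must exceed a bound given by a Riccati equation. It is shown that fast convergence is possible below this bound if the multipliers depend on the state. The problem is assumed to satisfy Filippov's convexity condition and to have a unique optimal trajectory. Along this trajectory, the minimized Hamiltonian is to be three times continuously differentiable, and the usual controllability and second-order conditions are to hold. With global minimization of the augmented functional, a first-order updating rule then converges R-linearly for every positive penalty constant and every continuous starting multiplier. For free endpoint problems, a second rule, started from a sufficiently late iterate of the first, converges quadratically. Neither rule uses derivatives of the data or solves a differential equation.

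**Key Words.** Optimal control, multiplier methods, state-dependent multipliers, Riccati equation, convergence rate.

## 1. Introduction

In the method of Hestenes (Ref. 1), the differential equation is replaced by a multiplier term and a quadratic penalty with weight $c$. Glad (Ref. 2) found the least admissible weight $c_0$ from a Riccati equation. For $c<c_0$, the solution is not even a local minimum of the augmented functional. He also proved linear convergence for large $c$ and good starting multipliers, and observed that a large $c$ makes the minimization ill-conditioned. The question studied here is whether fast convergence requires any lower bound on $c$.

Later local rate theorems also require a sufficiently large penalty; see Hager (Ref. 3) for control problems and Fernández and Solodov (Ref. 4) for nonlinear programs. So do the second-order multiplier iterations in Bertsekas (Ref. 5). A proximal term moves the threshold to another parameter (Ref. 6). Dolgopolik (Ref. 7) has shown, for general updating rules, that bounded multipliers and penalties require the augmented dual problem to have a solution. The class of multipliers must therefore be enlarged.

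Multipliers depending on the primal variables were used by Mårtensson (Ref. 8). In optimal control, they occur as gradients of Krotov's verification functions (Ref. 9), which close the duality gap by a theorem of Vinter (Ref. 10). Berthier *et al.* (Ref. 11) approximate such functions using reproducing kernels. Here, a kernel spreads Hestenes' correction over the states near the current trajectory. Square summability of the residuals then follows by the argument known from the kernel perceptron (Ref. 12).

That argument gives no geometric rate, and there is a specific reason to doubt that one exists. When $c$ is small, the iteration can be unstable at first. Its oscillations change the slope of the multiplier, but this change stops as they die out. The iteration could therefore end on its stability boundary and converge slowly. The main result, Theorem 4.1, shows that this never happens under the assumptions of Section 2. The proof rests on an almost conserved quantity. A related stabilizing mechanism for gradient descent has been described by Damian, Nichani, and Lee (Ref. 13).

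An exact state-dependent multiplier is constructed in Section 3, and the linear rate is proved in Section 4. In Section 5, Glad's Riccati equation is turned into an updating rule, which gives quadratic convergence for free endpoint problems.

## 2. Problem Formulation

The problem is to minimize

$$I(x,u)=\int_0^T L(x,u,t)\,dt+F(x(T)),$$

subject to

$$\dot x=f(x,u,t),\qquad x(0)=a,\qquad \psi(x(T))=0,\qquad u(t)\in U.$$

Here, $x(t)\in R^n$, $\psi$ has $r\ge0$ components, and $U$ is a compact subset of a Euclidean space. A pair $z=(x,u)$ is called *admissible* if $x$ is absolutely continuous, $\dot x\in L^2$, $x(0)=a$, and $u$ is measurable with values in $U$. Its *residual* is

$$g=(w,\psi(x(T))),\qquad w=f(x,u,t)-\dot x .$$

The residual belongs to $Y=L^2(0,T;R^n)\times R^r$. Let $Y_0=C([0,T];R^n)\times R^r$. Hilbert norms are written $\|\cdot\|$, supremum norms over $t$ are written $\|\cdot\|_0$, and gradients are columns. Define

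$$H(x,u,\xi,t)=L+\xi^Tf,\qquad \mathcal H(x,\xi,t)=\min_{u\in U}H(x,u,\xi,t).$$

The following six assumptions are in force throughout.

(A1) $f,L,f_x,L_x$ are bounded and uniformly continuous. $F$ and $\psi$ are of class $C^3$ and are bounded, as are their first derivatives.

(A2) The sets $\{(f(x,u,t),L(x,u,t)+s):u\in U,\ s\ge0\}$ are convex.

(A3) There is a solution $\bar z=(\bar x,\bar u)$, with value $V$, and every solution has the trajectory $\bar x$. There is $\bar\mu=(\bar p,\bar b)$ such that, along $(\bar x,\bar u,\bar p)$,

$$-\dot{\bar p}=H_x,\qquad \bar p(T)=F_x+\psi_x^T\bar b,\qquad H=\mathcal H. \tag{1}$$

(A4) Near the curve $(\bar x(t),\bar p(t),t)$, the derivatives of $\mathcal H$ in $(x,\xi)$ up to order three exist and are continuous in $(x,\xi,t)$.

Along this curve, put $A=\partial\mathcal H_\xi/\partial x$, $B=-\mathcal H_{\xi\xi}\ge0$, and $Q=\mathcal H_{xx}$. At $\bar x(T)$, put $\Psi=\psi_x$ and $G=(F+\bar b^T\psi)_{xx}$. Let

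$$\mathcal R(S)=Q+A^TS+SA-SBS .$$

(A5) For some $M_0\ge0$, the following equation has a solution on $[0,T]$:

$$-\dot{\bar S}=\mathcal R(\bar S),\qquad \bar S(T)=G+M_0\Psi^T\Psi . \tag{2}$$

(A6) If $-\dot\eta=A^T\eta$, $B\eta=0$ on $[0,T]$, and $\eta(T)=\Psi^T\theta$, then $\theta=0$.

If the reachable set is bounded, the bounds in (A1) can be arranged by changing the data outside it. Assumption (A2) can be arranged by relaxation, which leaves $\mathcal H$ unchanged; (A3) then refers to the relaxed problem.

Assumption (A4) holds if the data are of class $C^3$ and, for every $t$, $\bar u(t)$ is the only minimizer of $H$, is interior to $U$, and has $H_{uu}>0$. In that case, (A5) and (A6) follow from the hypotheses of Theorems 2.1 and 5.3 of Ref. 2.

Two facts will be used repeatedly. First, since $H\ge\mathcal H$, at points of the neighborhood in (A4),

$$H=\mathcal H\quad\text{implies}\quad f=\mathcal H_\xi,\quad H_x=\mathcal H_x . \tag{3}$$

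Second, (A1) and (A2) give the lower closure property (Ref. 14). If $x_j\to x$ uniformly and $w_j\to w$ weakly in $L^2$, then there is a control $u$ with $f(x,u,t)-\dot x=w$ and $I(x,u)\le\liminf I(x_j,u_j)$.

The letters $C$ and $\kappa$ denote positive constants which may change from line to line.

## 3. Augmented Functional with State-Dependent Multipliers

Fix any $\ell>0$, and let $\mathcal K$ be the Hilbert space with reproducing kernel

$$K(x,x')=\exp(-|x-x'|^2/2\ell^2).$$

Thus, $\langle\phi,K(\cdot,x)\rangle=\phi(x)$, and each derivative of $\phi\in\mathcal K$ is bounded by a constant times $\|\phi\|$. The space contains all functions whose Fourier transforms are smooth and compactly supported. Hence, every compactly supported $C^1$ function can be approximated from $\mathcal K$, uniformly together with its gradient.

A *multiplier* is an element $\pi=(p,b)$ of

$$\mathcal P=L^2(0,T;\mathcal K^n)\times\mathcal K^r .$$

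It is called *continuous* if $t\mapsto p(\cdot,t)$ is continuous into $\mathcal K^n$. Its value along a curve is $\pi[x]=(p(x(\cdot),\cdot),b(x(T)))\in Y$. Define

$$J(z,\pi,c)=I(z)+\langle\pi[x],g\rangle+(c/2)\|g\|^2 .$$

For multipliers independent of $x$, this formula gives the functional of Ref. 2.

**Lemma 3.1.** For $\pi\in\mathcal P$ and $c>0$, $J$ attains its minimum over the admissible pairs. At every minimizer, $(\xi,\zeta)=\pi[x]+cg$ has an absolutely continuous first component, and

$$-\dot\xi=H_x+p_x^Tw,\qquad \xi(T)=F_x+\psi_x^T\zeta+b_x^T\psi,\qquad H=\mathcal H \tag{4}$$

along $(x,u,\xi)$.

**Proof.** Along a minimizing sequence, $w$ is bounded in $L^2$. On a subsequence, $w$ converges weakly, $x$ converges uniformly, and $\pi[x]$ converges in $Y$. Lower closure gives a minimizer.

Regard $(u,w)$ as the control of the free endpoint problem with dynamics $\dot x=f-w$. Along the minimizer, the running cost has the integrable Lipschitz constant $C(1+\|p(\cdot,t)\||w(t)|)$ in $x$. The minimum principle for unbounded controls (Ref. 15, Chapter 22) therefore applies. It gives the adjoint equation, the terminal condition, and the minimization of

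$$H+(p-\xi)^Tw+(c/2)|w|^2$$

over $(u,w)$. The last condition means that $\xi=p+cw$ and $H=\mathcal H$. □

The next result supplies a comparison multiplier, which the algorithms do not need to know. Its proof joins a quadratic verification function to a smoothed value function, in the manner of Refs. 9 and 10.

**Theorem 3.1.** For every $\gamma>0$, there are $\kappa>0$ and a continuous multiplier $\pi^*$, with $\pi^*[\bar x]=\bar\mu$, such that every admissible pair satisfies

$$J(z,\pi^*,\gamma)\ge V+\kappa(\|x-\bar x\|_0^2+\|g\|^2). \tag{5}$$

**Proof.** Write $y=x-\bar x(t)$ and $F_M=F+\bar b^T\psi+(M/2)|\psi|^2$. Let $v(t)$ be the cost of $\bar z$ on $[t,T]$, including $F$.

*Step 1.* For small $\epsilon_1>0$, the equation

$$-\dot S=\mathcal R(S)-\epsilon_1I,\qquad S(T)=\bar S(T)-\epsilon_1I$$

has a solution on $[0,T]$. Put

$$\varphi^0=v+\bar p^Ty+\tfrac12y^TSy,\qquad \varphi^1=\varphi^0-\epsilon_2|y|^2 .$$

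By (1), (3), and Taylor's formula, both $\varphi^0_t+\mathcal H(x,\varphi^0_x,t)$ and $F_{M_0}-\varphi^0(\cdot,T)$ equal $\epsilon_1|y|^2/2+O(|y|^3)$. For small $\epsilon_2,\delta_0>0$, it follows that

$$\varphi^i_t+\mathcal H(x,\varphi^i_x,t)\ge\epsilon_1|y|^2/4,\qquad \varphi^i(\cdot,T)\le F_M, \tag{6}$$

whenever $i=0,1$, $|y|\le\delta_0$, and $M\ge M_0$.

*Step 2.* Let $V_M(x,t)$ be the value function of the free endpoint problem with terminal cost $F_M$. We claim that, for some $M\ge M_0$ and $\delta_1\in(0,\delta_0)$,

$$V_M\ge\varphi^0\qquad\text{for }|y|\le\delta_1 .$$

Otherwise, there are $M_j\to\infty$ and trajectories starting at points $(x_j,t_j)$, with $x_j-\bar x(t_j)\to0$, whose costs are less than $\varphi^0(x_j,t_j)$. By (6), they leave the tube $|y|\le\delta_0$. Extend them to $[0,t_j]$ by translates of $\bar x$, with control $\bar u$. Their residuals tend to zero, and $\limsup I\le V$. Lower closure gives an optimal trajectory different from $\bar x$, contrary to (A3).

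*Step 3.* Put $m=\epsilon_2\delta_1^2$. Then, $V_M\ge\varphi^1+m$ for $|y|=\delta_1$, while $V_M\le\varphi^1$ for $y=0$.

The function $V_M$ is Lipschitz and satisfies $(V_M)_t+H(x,u,(V_M)_x,t)\ge0$ almost everywhere, for all $u$. Extend the data to $t<0$ by their values at zero, and mollify $V_M$ using earlier times only. By (A1), the errors in the function and in the inequality can be made less than any $\epsilon_3>0$. Subtract $m/2+2\epsilon_3(T-t)$. For small $\epsilon_3$, this gives a smooth function $\varphi^2$, with bounded gradient, such that

$$|\varphi^2-V_M+m/2|\le m/8,\qquad \varphi^2_t+\mathcal H(x,\varphi^2_x,t)\ge\epsilon_3 .$$

Let $\Theta$ be smooth and convex, with $\Theta(s)=\max(s,0)$ for $|s|\ge m/8$. Define

$$\varphi=\varphi^1+\Theta(\varphi^2-\varphi^1)\quad\text{for }|y|\le\delta_1,\qquad \varphi=\varphi^2\quad\text{elsewhere}.$$

Then, $\varphi=\varphi^1$ near $y=0$, and $\varphi=\varphi^2$ near $|y|=\delta_1$. Where $\varphi$ equals neither, it is at most $\varphi^2+m/4$. Hence, $\varphi(\cdot,T)\le F_M$. In the tube, the gradient of $\varphi$ is a convex combination of those of $\varphi^1$ and $\varphi^2$. Since $\mathcal H$ is concave in $\xi$,

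$$\varphi_t+\mathcal H(x,\varphi_x,t)\ge\kappa\min(1,|y|^2).$$

Near $(\bar x,\bar p)$, use $H\ge\mathcal H$ with $\xi$ replaced by $\xi-s(f-\mathcal H_\xi)$, where $s>0$ is small and fixed. This gives $H-\mathcal H\ge\kappa|f-\mathcal H_\xi|^2$. Also, $\mathcal H_\xi(x,\varphi_x,t)=\dot{\bar x}+O(|y|)$, and $f$ is bounded. Consequently, for all $x,u,t$,

$$\varphi_t+H(x,u,\varphi_x,t)\ge\kappa|f(x,u,t)-\dot{\bar x}|^2 .$$

With $\hat\pi=(\varphi_x,\bar b+(M/2)\psi)$, integration along any admissible pair yields

$$I(z)+\langle\hat\pi[x],g\rangle\ge V+\kappa\|f-\dot{\bar x}\|^2 . \tag{7}$$

*Step 4.* Multiply the bounded field $\hat\pi$ by a smooth cutoff, with values in $[0,1]$, equal to one on a large ball. A pair which leaves the ball has a large $\|g\|$. The left side of (7) is at least $-C-C\|g\|$, with $C$ independent of the ball, and the right side is bounded. Thus, (7) remains true if $(\gamma/4)\|g\|^2$ is added on the left. Since $\dot y=f-\dot{\bar x}-w$, the cut-off field satisfies (5).

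Approximate this field, with its $x$-derivative and uniformly in $t$, by a continuous element of $\mathcal P$. Restore its values on $\bar x$ by adding small multiples of $K(\cdot,\bar x(t))$. The resulting change of $J$ is at most $\epsilon\|y\|_0\|g\|$, with $\epsilon$ as small as desired. This proves (5). □

## 4. Iterative Algorithm

**Algorithm 4.1**

(i) Choose $c>0$, $\alpha\in(0,c)$, and a continuous multiplier $\pi_0$, for instance zero. Put $k=0$.

(ii) Let $z_k$ be any global minimizer of $J(\cdot,\pi_k,c)$, with residual $g_k=(w_k,\psi(x_k(T)))$.

(iii) Put

$$p_{k+1}(x,t)=p_k(x,t)+\alpha K(x,x_k(t))\,w_k(t),$$

$$b_{k+1}(x)=b_k(x)+\alpha K(x,x_k(T))\,\psi(x_k(T)).$$

Increase $k$ by one and return to (ii).

With $K$ replaced by 1, this is Hestenes' rule with step $\alpha$. By Lemma 3.1 and induction, every $w_k$ and $\pi_k$ is continuous.

Let $E:\mathcal P\to Y$ be the map $\pi\mapsto\pi[\bar x]$. Its adjoint is multiplication by $K(\cdot,\bar x)$, and $EE^*=I$. There is therefore an orthogonal decomposition

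$$\pi_k=E^*(\bar\mu+e_k)+\nu_k,\qquad \nu_k[\bar x]=0 .$$

Here, $e_k$ is the error of the multiplier on the optimal trajectory. With $(\xi_k,\zeta_k)$ as in Lemma 3.1, put

$$y_k=x_k-\bar x,\qquad \lambda_k=(\xi_k,\zeta_k)-\bar\mu,\qquad \varepsilon_k=\|g_k\|_0,\qquad \tau_k=\sum_{j\ge k}\varepsilon_j^2 .$$

The definitions give

$$e_k=\lambda_k-cg_k-(\pi_k[x_k]-\pi_k[\bar x]), \tag{8}$$

$$e_{k+1}=e_k+\alpha K(\bar x,x_k)g_k . \tag{9}$$

**Lemma 4.1.** The sum $\tau_0$ is finite. The multipliers converge, uniformly in $t$, to a continuous multiplier $\pi_\infty=E^*\bar\mu+\nu_\infty$ with $J(\cdot,\pi_\infty,c)\ge V$. For large $k$,

$$\|y_k\|_0+\|\lambda_k\|_0+\|e_k\|_0\le C\varepsilon_k,\qquad \|\nu_{k+1}-\nu_k\|_0\le C\varepsilon_k^2, \tag{10}$$

$$\sum_{j\ge k}\|g_j\|^2\le C(\|e_k\|^2+\|\nu_k-\nu_\infty\|). \tag{11}$$

**Proof.** *Step 1.* Take $\pi^*$ from Theorem 3.1 with $\gamma=c-\alpha$, and let $d_k=J(z_k,\pi_k,c)\le V$. By the reproducing property,

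$$\begin{aligned}\|\pi_k-\pi^*\|^2-\|\pi_{k+1}-\pi^*\|^2&=2\alpha[J(z_k,\pi^*,c-\alpha)-d_k]\\&\ge2\alpha[V-d_k+\kappa(\|y_k\|_0^2+\|g_k\|^2)].\end{aligned} \tag{12}$$

Hence, $\pi_k$ is bounded, $d_k\to V$, and $\|y_k\|_0$ and $\|g_k\|$ are square summable.

The component of $K(\cdot,x)$ orthogonal to $K(\cdot,\bar x)$ has norm $(1-K(x,\bar x)^2)^{1/2}\le|x-\bar x|/\ell$. Therefore,

$$\|\nu_{k+1}-\nu_k\|\le C\|y_k\|_0\|g_k\|,\qquad \|\nu_{k+1}-\nu_k\|_0\le C\|y_k\|_0\,\varepsilon_k . \tag{13}$$

In particular, $\nu_k$ has a limit $\nu_\infty$ in $\mathcal P$.

*Step 2.* We show that $\|\lambda_k\|_0\to0$. In (4), the terminal values are bounded, and $p_x^Tw$ has $L^1$ norm at most $C\|g_k\|\to0$. By Gronwall's inequality and the Arzelà–Ascoli theorem, $\lambda_k$ is relatively compact in $Y_0$.

Let $\lambda=(\eta,\theta)$ be a limit point. By (8), a subsequence of $\pi_k$ tends in $\mathcal P$ to $\pi=E^*(\bar\mu+\lambda)+\nu_\infty$. Since $d_k\to V$, the pair $\bar z$ minimizes $J(\cdot,\pi,c)$. By Lemma 3.1, (1) then holds with $\bar\mu+\lambda$ as well as with $\bar\mu$. Thus,

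$$-\dot\eta=f_x^T\eta,\qquad \eta(T)=\Psi^T\theta,$$

and $\bar u$ minimizes $H(\bar x,\cdot,\bar p+s\eta,t)$ for $0\le s\le1$. Differentiating (3) from the right at $s=0$ gives $B\eta=0$ and $A^T\eta=f_x^T\eta$. By (A6), $\lambda=0$.

*Step 3.* For large $k$, (3) now applies to the iterates. Omitting the index,

$$\begin{gathered}\dot x=\mathcal H_\xi-w,\qquad -\dot\xi=\mathcal H_x+p_x^Tw,\qquad x(0)=a,\\ \psi(x(T))=\beta,\qquad \xi(T)=F_x+\psi_x^T\zeta+b_x^T\beta,\end{gathered} \tag{14}$$

where $g=(w,\beta)$. Hence, $(y_k,\lambda_k)$ solves the linear problem (25) of Appendix A, with data $g_k$ and $j=(p_x^Tw,b_x^T\beta)$, up to errors of order $(\|y_k\|_0+\|\lambda_k\|_0)^2$. These errors can be absorbed in the estimate of Lemma 7.1, so that

$$\|y_k\|_0+\|\lambda_k\|_0\le C\|g_k\|. \tag{15}$$

*Step 4.* For fixed $t$, one step increases $\|p_k(\cdot,t)-p^*(\cdot,t)\|^2$ by

$$2\alpha w_k^T[\xi_k-p^*(x_k,t)]-\alpha(2c-\alpha)|w_k|^2\le C|\xi_k-p^*(x_k,t)|^2\le C\|g_k\|^2 .$$

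Thus, $\|\pi_k\|_0$ is bounded. Equations (8) and (15) give $\|e_k+cg_k\|_0\le C\|g_k\|$. Once $K(\bar x,x_k)\ge1/2$, it follows from (9) that

$$\|e_{k+1}\|_0\le(1-\alpha/2c)\|e_k\|_0+C\|g_k\| .$$

Therefore, $\|e_k\|_0$ and $\varepsilon_k$ are square summable. Together with (13) and (15), these estimates prove (10) and the uniform convergence. The inequality $J(\cdot,\pi_\infty,c)\ge V$ follows from $d_k\to V$.

Finally, sum (12) from $k$ to infinity. If $\nu^*=\pi^*-E^*\bar\mu$, the left side becomes

$$\|e_k\|^2+\|\nu_k-\nu^*\|^2-\|\nu_\infty-\nu^*\|^2,$$

which gives (11). □

The *slope* of a multiplier is the pair $(p_x(\bar x(t),t),b_x(\bar x(T)))$. Let $D_k$ and $D$ be the slopes of $\pi_k$ and $\pi_\infty$. Since $K_x(\bar x,\bar x)=0$, the difference $\Delta_k=D_k-D$ is the slope of $\nu_k-\nu_\infty$. By (10), $\|\Delta_k\|_0\le C\tau_k$. Let $\Lambda_k=\Lambda_{D_k}$ and $\Lambda=\Lambda_D$ be the compact symmetric operators defined in Appendix A.

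**Lemma 4.2.** There is a bounded homogeneous quadratic map $q:Y_0\to Y_0$ such that, in $Y_0$,

$$e_k=-(cI+\Lambda_k)g_k+q(g_k)+o(\varepsilon_k^2), \tag{16}$$

$$e_{k+1}=e_k+\alpha g_k+O(\varepsilon_k^3). \tag{17}$$

Moreover, the solutions of (25) with data $(g_k,D^Tg_k)$ and $(g_k,D_k^Tg_k)$ both equal $(y_k,\lambda_k)+o(\varepsilon_k)$.

**Proof.** Expand (14) to second order. The functions $\mathcal H_x,\mathcal H_\xi,F_x,\psi_x$ are of class $C^2$ in the relevant variables, and every $x$-derivative of $\pi_k$ converges uniformly to that of $\pi_\infty$. By (10), $(y_k,\lambda_k)$ therefore solves (25) with data

$$(g_k,D_k^Tg_k)+q_1(y_k,\lambda_k,g_k)+o(\varepsilon_k^2),$$

where $q_1$ is a bounded homogeneous quadratic map independent of $k$. Lemma 7.1 gives the last assertion. In the same way,

$$\pi_k[x_k]-\pi_k[\bar x]=D_ky_k+q_2(y_k)+o(\varepsilon_k^2).$$

In $q_1$ and $q_2$, replace $(y_k,\lambda_k)$ by the solution with data $(g_k,D^Tg_k)$. This is a fixed linear function of $g_k$, and the replacement causes an error $o(\varepsilon_k^2)$. Substitution in (8) gives (16). Equation (17) follows from (9), since $K(\bar x,x_k)=1+O(\varepsilon_k^2)$. □

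The main result can now be proved.

**Theorem 4.1.** Assume (A1)–(A6). For every $c>0$, $\alpha\in(0,c)$, $\ell>0$, and every continuous starting multiplier, each sequence generated by Algorithm 4.1 satisfies

$$\|x_k-\bar x\|_0+\|\dot x_k-\dot{\bar x}\|_0+\|g_k\|_0+|I(z_k)-V|+\|\pi_k-\pi_\infty\|_0\le C\rho^k$$

for some $C$ and $\rho<1$, which may depend on the sequence. The limit satisfies $\pi_\infty[\bar x]=(\bar p,\bar b)$.

**Proof.** Inequality (5) and $d_k\le V$ give $|I(z_k)-V|\le C\varepsilon_k$. In view of (10) and (14), it suffices to prove that $\varepsilon_k$ decreases geometrically.

*Step 1.* From (16) and (17),

$$(cI+\Lambda)g_{k+1}=((c-\alpha)I+\Lambda)g_k+o(\varepsilon_k+\varepsilon_{k+1}). \tag{18}$$

Let $Z_0$ be the eigenspace of $cI+\Lambda$ for the value $\alpha/2$, and let $Z_-$ be the sum of its eigenspaces for smaller values. Since $\alpha/2<c$, these are finite-dimensional subspaces of $Y_0$, possibly trivial. Let $Z_+$ consist of the elements of $Y_0$ orthogonal to both. All three spaces are invariant.

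On $Z_+$, the spectrum of $cI+\Lambda$ is a compact subset of $(\alpha/2,\infty)$. Hence, $I-\alpha(cI+\Lambda)^{-1}$ has spectral radius less than one, and it is a contraction in a norm equivalent to $\|\cdot\|_0$.

On $Z_-$, solve (18) for $g_k$. The resulting map is a contraction, because $|\omega/(\omega-\alpha)|<1$ for $\omega<\alpha/2$. This includes $\omega=0$, so $cI+\Lambda$ need not be invertible.

If $\Pi$ is the orthogonal projection on $Z_0$, then (18) gives

$$\Pi g_{k+1}=-\Pi g_k+o(\varepsilon_k+\varepsilon_{k+1}).$$

Lemma 8.1 of Appendix B now applies to the norms of the three components. Either $\varepsilon_k$ decreases geometrically, or $\varepsilon_k>0$ for large $k$ and

$$g_k=\Pi g_k+o(\varepsilon_k),\qquad g_{k+1}=-g_k+o(\varepsilon_k). \tag{19}$$

It remains to exclude (19), which describes a slowly decaying oscillation on the stability boundary.

*Step 2.* Assume (19), and define

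$$W_k=\|\Pi e_k\|^2+2\|\nu_k-\nu_\infty\|^2+\alpha\langle q(g_k),g_k\rangle .$$

We compute the increments of the three terms. Since $\Pi(cI+\Lambda)=(\alpha/2)\Pi$, equations (16) and (17) give

$$\begin{aligned}\|\Pi e_{k+1}\|^2-\|\Pi e_k\|^2&=\alpha\langle2e_k+\alpha g_k,\Pi g_k\rangle+O(\varepsilon_k^4)\\&=2\alpha\langle q(g_k)-(\Lambda_k-\Lambda)g_k,\Pi g_k\rangle+o(\varepsilon_k^3).\end{aligned}$$

The operator $\Lambda_k-\Lambda$ is of order $\tau_k$. Replace $\Pi g_k$ by $g_k$, using (19). Then, apply (26) and the last assertion of Lemma 4.2. The first increment becomes

$$2\alpha\langle q(g_k),g_k\rangle-4\alpha\langle\Delta_ky_k,g_k\rangle+o(\varepsilon_k^3+\tau_k\varepsilon_k^2).$$

Since $\nu_k-\nu_\infty$ is orthogonal to the range of $E^*$, the second increment is

$$4\alpha\langle(\nu_k-\nu_\infty)[x_k],g_k\rangle+O(\varepsilon_k^4)=4\alpha\langle\Delta_ky_k,g_k\rangle+o(\varepsilon_k^3).$$

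The third term is an odd cubic form. By (19), its increment is

$$-2\alpha\langle q(g_k),g_k\rangle+o(\varepsilon_k^3).$$

The leading terms cancel, leaving

$$W_{k+1}-W_k=o\big(\varepsilon_k^2(\varepsilon_k+\tau_k)\big). \tag{20}$$

*Step 3.* All norms on $Z_0$ are equivalent. Hence, (16) and (19) imply that $\|g_k\|\ge\kappa\varepsilon_k$ and $\|\Pi e_k\|\ge\kappa\varepsilon_k$ for large $k$. By (10) and (11),

$$\tau_k\le C(\varepsilon_k^2+\|\nu_k-\nu_\infty\|).$$

The cubic term of $W_k$ is negligible compared with the first term. Therefore,

$$W_k\ge\kappa(\varepsilon_k+\tau_k)^2>0 \tag{21}$$

for large $k$. From (20) and (21),

$$\big|\sqrt{W_{k+1}}-\sqrt{W_k}\big|\le|W_{k+1}-W_k|/\sqrt{W_k}=o(\varepsilon_k^2).$$

Since $W_k\to0$, summation gives $\sqrt{W_k}=o(\tau_k)$. This contradicts (21). □

In the smooth case described after (A6), $u_k(t)$ is, for large $k$, a Lipschitz function of $(x_k(t),\xi_k(t))$. The controls then converge uniformly at the same rate.

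**Example 4.1.** The geodesic problem in Example 3.1 of Ref. 2 has

$$\dot x=u,\qquad x(0)=0,\qquad L=\sqrt{u^2+\cos^2x},\qquad T<\pi/2 .$$

Take $U=[-1,1]$. Multiply $L$ by a nonnegative smooth cutoff supported in $|x|<\pi/2$ and equal to one near $[-T,T]$. The optimal trajectory is $\bar x=0$, and near it $\mathcal H=\cos x\sqrt{1-\xi^2}$. Also, $\bar S=-\tan(T-t)$, so that (A1)–(A6) hold.

Glad's bound is $c_0=T^2/(\pi^2/4-T^2)$, which tends to infinity as $T\to\pi/2$. Algorithm 4.1 converges R-linearly for every $T<\pi/2$ and every $c>0$.

## 5. Quadratic Convergence for the Free Endpoint Problem

In this section, $r=0$, so that $\bar S(T)=G=F_{xx}$. The functional $J$ will be used with affine multipliers. For the analysis, these are written

$$P(x,t)=\bar p(t)+e(t)+S(t)(x-\bar x(t)),$$

with $e$ and $S$ continuous. The minimization of $J(\cdot,P,c)$ has the Hamiltonian $\mathcal H-|\xi-P|^2/2c$. Its extremals satisfy

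$$\dot x=\mathcal H_\xi-w,\qquad -\dot\xi=\mathcal H_x+S^Tw,\qquad cw=\xi-P(x,t),\qquad \xi(T)=F_x. \tag{22}$$

For $e=0$, the Riccati equation along $(\bar x,\bar p)$ is

$$-\dot\Sigma=\mathcal R(\Sigma)-(1/c)(\Sigma-S)^T(\Sigma-S),\qquad \Sigma(T)=G. \tag{23}$$

When $S=0$, this is the equation that determines $c_0$ in Ref. 2. Call $S$ *regular* if (23) has a solution on $[0,T]$, and denote the solution by $\Gamma(S)$. The following algorithm approximates the substitution $S\mapsto\Gamma(S)$ by applying Hestenes' rule to neighboring trajectories.

**Algorithm 5.1**

(i) Choose $0<\alpha<c_1<c$ and an integer $N$. Run Algorithm 4.1 with penalty constant $c_1$ up to index $N$. Let $P(\cdot,t)$ be the first-order Taylor polynomial of $p_N(\cdot,t)$ at $x_N(t)$. Restrict all later minimizations to $\|x-x_N\|_0\le1/N$.

(ii) Minimize $J(\cdot,P,c)$, obtaining $x^0,w^0$. Put $\sigma=\|w^0\|_0$, and stop if $\sigma=0$. For $j=1,\dots,n$, repeat the minimization with $\sigma$ added to the $j$th component of the initial state, obtaining $x^j,w^j$.

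(iii) For each $t$, determine the affine function $\tilde P(\cdot,t)$ from

$$\tilde P(x^j(t),t)=P(x^j(t),t)+cw^j(t),\qquad j=0,\dots,n.$$

(iv) Minimize $J(\cdot,\tilde P,c)$ with initial state $a$, obtaining the residual $\tilde w$. Replace $P$ by $\tilde P+c\tilde w$ and return to (ii).

The following observation explains the role of $\bar S$. If

$$\dot y=Ay-B\eta-w,\qquad -\dot\eta=Qy+A^T\eta+\bar Sw,\qquad \eta(T)=Gy(T),$$

then, whatever $w$ is,

$$\eta=\bar Sy. \tag{24}$$

Indeed, $\chi=\eta-\bar Sy$ satisfies $-\dot\chi=(A-B\bar S)^T\chi$ and $\chi(T)=0$.

**Lemma 5.1.** Let $D$ be the limiting slope of Algorithm 4.1 with penalty constant $c_1<c$. Then, all the iterates $\Gamma^i(D)$, $i\ge0$, are regular, and they converge uniformly to $\bar S$.

**Proof.** Let $v,w$ be piecewise continuous. For small $s$, solve

$$\dot x=\mathcal H_\xi(x,\bar p+sv,t)-sw,\qquad x(0)=a,$$

and choose a measurable $u$ minimizing $H(x,\cdot,\bar p+sv,t)$. By (3), this pair has residual $sw$. Taylor's formula and (1) give $J(z,\pi_\infty,c_1)=V+(s^2/2)\Omega_{c_1}+o(s^2)$, where

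$$\Omega_\gamma=\int_0^T(y^TQy+v^TBv+2w^TDy+\gamma|w|^2)\,dt+y(T)^TGy(T),$$

$$\dot y=Ay-Bv-w,\qquad y(0)=0.$$

By Lemma 4.1, $\Omega_{c_1}\ge0$.

If $D$ is not regular, the linearization of (22), with $e=0$ and $S=D$, has a nonzero solution $(y,\eta)$ with $y(t_0)=0$ for some $t_0\in[0,T)$. Take $v=\eta$ and $w=(\eta-Dy)/c$ on $[t_0,T]$, and take both to be zero before $t_0$. On $[t_0,T]$, the integrand of $\Omega_c$ equals $-d(\eta^Ty)/dt$. Hence,

$$0=\Omega_c=\Omega_{c_1}+(c-c_1)\|w\|^2,$$

and $w=0$. By (24), $\eta=\bar Sy$ and $\dot y=(A-B\bar S)y$ on $[t_0,T]$. The solution is therefore zero, a contradiction.

Put $\Sigma_i=\Gamma^i(D)$. For $i\ge1$, $\Sigma_i$ is symmetric and satisfies $-\dot\Sigma_i\le\mathcal R(\Sigma_i)$. It is thus a subsolution of (23) with $S=\Sigma_i$, while $\bar S$ is a supersolution. Riccati comparison (Ref. 2, Lemma 7.3) gives

$$\Sigma_i\le\Sigma_{i+1}\le\bar S$$

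as long as $\Sigma_{i+1}$ exists, and hence on all of $[0,T]$. The sequence is monotone and bounded, with bounded derivatives, so it converges uniformly. The last term of (23) vanishes in the limit, and the limit is $\bar S$. □

**Theorem 5.1.** Assume (A1)–(A5) and $r=0$, and let $c>0$ be arbitrary. Fix a run of Algorithm 4.1 with $0<\alpha<c_1<c$. For every sufficiently large $N$, Algorithm 5.1 is well defined. Either it stops at a solution, or the errors after $i$ cycles,

$$\omega_i=\|e_i\|_0+\|S_i-\bar S\|_0^2,$$

tend to zero and satisfy $\omega_{i+1}\le C\omega_i^2$ for large $i$. In the next cycle, $\|x^0-\bar x\|_0+\sigma\le C\omega_i$.

**Proof.** *Step 1.* Let $S_*$ be $\bar S$ or one of the slopes in Lemma 5.1. The solutions of (22) are $C^2$ functions of $(x(T),e,S)$. At $(\bar x(T),0,S_*)$, regularity means that $\partial x(t)/\partial x(T)$ is invertible for every $t$.

By the inverse function theorem, for $(e,S)$ near $(0,S_*)$, the nearby extremals cover a fixed tube about $\bar x$ simply. They define a field $\xi=\Phi(x,t;e,S)$, with bounded first and second derivatives in $(x,e,S)$, and

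$$\Phi(\bar x,t;0,S)=\bar p,\qquad \Phi_x(\bar x,t;0,S)=\Gamma(S).$$

By the method of characteristics, $\Phi$ is the gradient of a classical solution of the Hamilton–Jacobi equation of the subproblem. Each of these extremals lying in the tube is therefore the only minimizing trajectory in the tube with its initial state.

Suppose for the moment that the minimizations return these extremals. Then, $\sigma$ and all $\|x^j-\bar x\|_0$ are $O(\|e\|_0)$. The matrix with columns $(x^j-x^0)/\sigma$ is close to $\partial x(t)/\partial x(0)$, and so has a bounded inverse. Step (iii) interpolates $\Phi$ at the points $x^j(t)$. Consequently,

$$\tilde e=O(\|e\|_0),\qquad \tilde S=\Gamma(S)+O(\|e\|_0).$$

The same construction near the regular slope $\Gamma(S_*)$ applies to step (iv). Its result is

$$S^+=\tilde S,\qquad e^+=\tilde\xi-\bar p-\tilde S(\tilde x-\bar x)=O(\|e\|_0),$$

where $(\tilde x,\tilde\xi)$ is the extremal found in that step.

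*Step 2.* Now take $S_*=\bar S$. The map $\Gamma$ is locally Lipschitz and fixes $\bar S$. The last term of (23) is therefore $O(\|S-\bar S\|_0^2)$, and Gronwall's inequality gives the same bound for $\Gamma(S)-\bar S$. Thus, $\|S^+-\bar S\|_0\le C\omega$.

The error $e^+$ is a $C^2$ function of $(\tilde e,\tilde S)$ which vanishes for $\tilde e=0$. By (24), its derivative with respect to $\tilde e$ vanishes at $(0,\bar S)$. Hence,

$$\|e^+\|_0\le C(\|\tilde e\|_0+\|\tilde S-\bar S\|_0)\|\tilde e\|_0\le C\omega\|e\|_0 .$$

There is therefore $\bar\omega>0$ such that $\omega\le\bar\omega$ implies

$$\omega^+\le C\omega^2\le\omega/2,\qquad \|e^+\|_0\le\|e\|_0 .$$

*Step 3.* By Lemma 5.1, choose $i_0$ with $\|\Gamma^{i_0}(D)-\bar S\|_0^2<\bar\omega/2$. By Theorem 4.1, the starting value of $(e,S)$ is $(0,D)+O(\rho^N)$. Step 1, applied $i_0$ times, leads to $(0,\Gamma^{i_0}(D))+O(\rho^N)$. For large $N$, Step 2 applies from then on.

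All the extremals used are within $O(\rho^N)$ of $\bar x$, uniformly over the cycles. For large $N$, they satisfy $\|x-x_N\|_0\le1/N$, and this region lies in each of the finitely many tubes used. The minimizations therefore do return these extremals. If $\sigma=0$, the pair found is feasible and has cost at most $V$, so it is a solution. □

It is not necessary to know how large $N$ must be. One may take $N=1,2,4,\dots$ along one run of Algorithm 4.1 and make $N$ cycles each time, abandoning an attempt if a step is undefined. An iterate with error at most $\epsilon$ then occurs within $O(\log\log(1/\epsilon))$ minimizations, with a constant depending on the problem and the run.

## 6. Conclusions

Under (A1)–(A6), the lower bound on the penalty constant comes from restricting the multipliers to functions of time. Without this restriction, a first-order rule converges R-linearly from any continuous starting multiplier, and the only condition on its parameters is $0<\alpha<c$. The multipliers and all their state derivatives remain bounded, so no growing penalty is hidden in them. For free endpoint problems, $n+2$ minimizations per cycle give quadratic convergence at any $c>0$.

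The results concern the outer iteration. Algorithm 4.1 requires exact global minimization of $J$, which can be difficult, and it stores the earlier trajectories. No uniform bound on the ratio $\rho$ has been obtained. Assumption (A4) in general excludes bang-bang controls and junctions with the boundary of $U$.

## 7. Appendix A: Linear Boundary-Value Problem

For data $g=(w,\beta)$ and $j=(j^1,j^2)$, consider

$$\begin{gathered}\dot y=Ay-B\eta-w,\qquad -\dot\eta=Qy+A^T\eta+j^1,\\ y(0)=0,\qquad \Psi y(T)=\beta,\qquad \eta(T)=Gy(T)+\Psi^T\theta+j^2 .\end{gathered} \tag{25}$$

The unknowns are $y$ and $\lambda=(\eta,\theta)$.

**Lemma 7.1.** For integrable $w$ and $j^1$, there is a unique solution, and

$$\|y\|_0+\|\lambda\|_0\le C(\|w\|_{L^1}+|\beta|+\|j^1\|_{L^1}+|j^2|).$$

**Proof.** Variation of constants reduces (25) to a square linear system for $(\eta(0),\theta)$. It is therefore enough to show that zero data give the zero solution. In that case, $\chi=\eta-\bar Sy$ satisfies

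$$-\dot\chi=(A-B\bar S)^T\chi,\qquad \chi(T)=\Psi^T\theta,\qquad \dot y=(A-B\bar S)y-B\chi .$$

The function $\chi^Ty$ vanishes at both ends and has derivative $-\chi^TB\chi$. Thus, $B\chi=0$, $y=0$, and $\eta=\chi$. By (A6), $\theta=0$, and so $\eta=0$. □

Let $D=(D^1,D^2)$ consist of a continuous $n\times n$ matrix function and an $r\times n$ matrix. Write

$$Dy=(D^1y,D^2y(T)),\qquad D^Tg=((D^1)^Tw,(D^2)^T\beta).$$

Define $\Lambda_Dg=Dy-\lambda$, where $(y,\lambda)$ solves (25) with $j=D^Tg$.

**Lemma 7.2.** The operator $\Lambda_D:Y\to Y_0$ is compact, depends locally Lipschitz continuously on $D$, and is symmetric in $Y$. If $y$ and $\tilde y$ correspond to the same $g$ and to $D$ and $\tilde D$, then

$$\langle(\Lambda_{\tilde D}-\Lambda_D)g,g\rangle=\langle(\tilde D-D)(y+\tilde y),g\rangle . \tag{26}$$

**Proof.** For bounded $\|g\|$, the derivatives $\dot y$ and $\dot\eta$ are bounded in $L^2$. With Lemma 7.1, this gives compactness. The dependence on $D$ is polynomial.

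For two solutions of (25), integration of $d(\eta^T\tilde y-\tilde\eta^Ty)/dt$ gives

$$\langle\lambda,\tilde g\rangle+\langle j,\tilde y\rangle=\langle\tilde\lambda,g\rangle+\langle\tilde j,y\rangle,$$

where $\langle j,y\rangle=\int_0^T(j^1)^Ty\,dt+(j^2)^Ty(T)$. The choice $j=D^Tg$, $\tilde j=D^T\tilde g$ proves symmetry. The choice $\tilde g=g$, $j=D^Tg$, $\tilde j=\tilde D^Tg$ proves (26). □

## 8. Appendix B: Alternative for Sequences

The following is a discrete, implicit form of a lemma of Merle and Zaag (Ref. 16).

**Lemma 8.1.** Let $s_k,m_k,v_k\ge0$ tend to zero, let $N_k$ be their sum, and let $0<\rho<1$. Assume that

$$s_{k+1}\le\rho s_k+\delta_k,\qquad |m_{k+1}-m_k|\le\delta_k,\qquad v_k\le\rho v_{k+1}+\delta_k,$$

where $\delta_k=o(N_k+N_{k+1})$. Then, either $N_k$ decreases geometrically, or $m_k>0$ for large $k$ and $s_k+v_k=o(m_k)$.

**Proof.** Put $\chi_k=s_k+m_k$. Since $\chi_{k+1}\le\chi_k+2\delta_k$, we have $\delta_k=o(N_k+v_{k+1})$.

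Fix $\epsilon>0$ and $\rho'\in(\rho,1)$. Suppose that $v_k>\epsilon\chi_k$ at a sufficiently large index. Then, $\delta_k$ is an arbitrarily small multiple of $v_k+v_{k+1}$, so that

$$v_k\le\rho'v_{k+1},\qquad \epsilon\chi_{k+1}\le v_k+2\epsilon\delta_k<v_{k+1}.$$

The inequality $v_k>\epsilon\chi_k$ thus persists, and $v_k$ grows geometrically, which is impossible. Hence, $v_k=o(\chi_k)$ and $\delta_k=o(\chi_k)$.

If, for some $\epsilon>0$, $s_k\ge\epsilon m_k$ for all large $k$, then $\delta_k=o(s_k)$, and $N_k$ decreases geometrically. Otherwise, for every $\epsilon>0$, the inequality $s_k<\epsilon m_k$ holds at arbitrarily large indices. At such an index,

$$s_{k+1}\le(\rho\epsilon+o(1))m_k<\epsilon m_{k+1}.$$

The inequality persists, and the second alternative follows. □
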